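# Stable Random Variate Generation: A Tight Tradeoff Between Sensitivity and CDF Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saad and Lee turn a program for a cumulative distribution function (CDF) on $n$-bit strings into an exact generator that uses as few random bits as possible. We study a guarantee that such generators lack: if the CDF changes slightly and the seed stays fixed, the output should rarely change. A generator has *sensitivity* $K$ if its outputs on any two distributions differ with probability at most $K$ times their total variation distance. Classical correlated sampling achieves $K=2$ with about $2^n$ queries.

For black-box access to the CDF, we show that the best sensitivity of an exact generator making $Q$ expected queries is $\Theta(1+n/\log^2 Q)$, for every $Q$ between a fixed polynomial in $n$ and $2^n$. Any fixed sensitivity above 2 therefore takes $2^{\Theta(\sqrt n)}$ queries. As an application, we obtain the "spherical cube" rounding guarantee in $\mathbb R^n$, up to an arbitrarily small fixed loss in its constant, with $2^{O(\sqrt n)}$ expected real operations. We also show that entropy-optimal generators have unbounded sensitivity. In contrast, given random access to the seed, $O(\log n)$ extra random bits suffice for sensitivity $O(n\log n)$ with $n$ queries.

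## 1 Introduction

Saad and Lee [1] specify a distribution by a numerical program for its CDF. From that program they derive an exact generator that attains the entropy bound of Knuth and Yao [2] and evaluates the CDF once per output bit.

Such programs change. A library is upgraded, a parameter is perturbed, or two machines round differently. Reproducible simulation and the method of common random numbers both need nearby specifications to give the same output on most seeds. In theoretical computer science this task is called *correlated sampling* [5–7].

**Key Challenges.** Correlated sampling is well understood when the whole probability table is available. Sensitivity 2 is achievable, and this constant is asymptotically optimal [8, 9]. The standard methods, however, do work proportional to the number of outcomes, which is $2^n$. Generating one bit at a time is fast, but a perturbation then has $n$ chances to change the output. We ask what is possible between these extremes, and whether stability is compatible with using few random bits.

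**This Work.** We determine the tradeoff between sensitivity and CDF queries up to constant factors, above a fixed polynomial query budget. We then give a second generator that is close to optimal in sensitivity and entropy cost at once. The results are asymptotic, and we have not optimized their constants.

**Contributions.**

**(C1) Subexponential correlated sampling (§4).** For $(2n+2)^{44}\le Q\le 2^n$, we give an exact generator with $Q$ expected queries and sensitivity $2+O(n/\log^2Q)$. It yields a subexponential procedure for the rounding problem of Kindler, O'Donnell, Rao, and Wigderson [10].

**(C2) A matching lower bound (§5).** Every black-box generator with $Q$ expected queries has sensitivity $\Omega(n/\log^2(nQ))$. This holds with unlimited computation and randomness, even if a small constant sampling error is allowed and all CDF values have $O(n)$ bits.

**(C3) Stability near the entropy bound (§6).** An entropy-optimal generator cannot have finite sensitivity, even on three outcomes. With random access to the seed, we give an exact generator with $n$ queries, sensitivity $O(n\log n)$, and entropy cost $H(p)+O(\log n)$.

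## 2 Overview

### 2.1 Comparison of Generators

Here $H$ is the Shannon entropy of the target distribution.

| Generator | Sensitivity | CDF queries | Random bits read |
|---|---|---|---|
| Entropy-optimal [1, 2] | unbounded | $n$ | $<H+2$ |
| Inversion [3] | $\ge 2^n-1$ | $n$ | $\le H+3$ |
| Conditional bit sampling [4] | $O(n)$ | $n$ | $\le 2n$ |
| Exponential clocks [9] | $2$ | $2^n$ | not optimized |
| **Algorithm 1** | $2+O(n/\log^2Q)$ | $Q$ | not optimized |
| **Algorithm 2** | $O(n\log n)$ | $n$ | $H+O(\log n)$ |
| **Lower bound** | $\Omega(n/\log^2(nQ))$ | $Q$ | unlimited |

### 2.2 Why the Logarithm Is Squared

Algorithm 1 searches a randomly pruned tree of prefixes. A budget of $2^{O(b)}$ queries helps in two ways. First, pruning is needed only once every $b$ bits, so a path meets only $n/b$ pruning decisions. Second, each decision needs the probability of a prefix only up to a factor $2^b$. We round its logarithm to a randomly shifted grid of spacing $b$. A relative change of $\delta$ then affects the rounded value with probability $O(\delta/b)$. Together these savings give $n/b^2$.

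For the lower bound, consider a $B\times B$ array. One distribution occupies a random cell in each row, and another occupies a single full row. They share one cell. A generator with far fewer than $B$ queries must use mostly different seeds for that cell in the two cases. We join the two distributions by a path of length $O(\log B)$ that keeps the mass of the shared cell fixed. Seeds must then be reassigned at rate $\Omega(1/\log B)$. We nest $\Theta(n/\log B)$ such arrays and show that their contributions add.

## 3 Preliminaries

We write $\log$ for $\log_2$. Outcomes are strings in $\{0,1\}^n$ in dictionary order, with $n\ge2$. Other number formats reduce to this case by relabeling [1]. For a prefix $a$, let $p(a)$ be the probability that the outcome starts with $a$. Two queries to the CDF $F_p$ give $p(a)$. We write $d_{TV}(p,q)=\frac12\|p-q\|_1$.

**Definition 3.1.** A *generator* $G$ is a deterministic algorithm that queries exact values of $F_p$, reads a *seed*, and returns an outcome $G(p)$. The seed is a table of independent fair bits that can be read at any position.

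- $G$ is *exact* if $G(p)$ has distribution $p$ for every $p$.
- Its *query cost* is the supremum over $p$ of its expected number of queries.
- Its *entropy cost* on $p$ is the expected number of seed bits it reads.

Continuous random variables occupy fixed, disjoint parts of the seed, and their digits are read only when needed. When we count *operations*, arithmetic, comparisons, floors, elementary functions, and accesses to such variables have unit cost.

**Definition 3.2.** A generator has *sensitivity* at most $K$ if, when both runs use the same seed,
$$\Pr[G(p)\ne G(q)]\le K\,d_{TV}(p,q)\qquad\text{for all }p,q.$$

For fixed $p$, a generator is a binary decision tree on the seed bits, so the following theorem applies.

**Theorem 3.3 (Knuth and Yao [2]).** *The least entropy cost of exact generation from $p$ lies in $[H(p),H(p)+2)$. A tree attains it if and only if, for each $x$ and $j$, its number of leaves labeled $x$ at depth $j$ is the $j$-th binary digit of $p(x)$. Dyadic rationals take their terminating expansions.*

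*Conditional bit sampling* extends a prefix $v$ to an outcome $Z_p(v)$ using uniform variables $\xi_1,\dots,\xi_n$ on $[0,1)$. At prefix $a$, it appends 1 if $p(a)\xi_{|a|+1}<p(a1)$, and 0 otherwise. If $p(v)>0$, the result has distribution $p(\cdot\mid v)$.

**Proposition 3.4.** $\;p(v)\Pr[Z_p(v)\ne Z_q(v)]\le n\sum_{x\text{ extending }v}|p(x)-q(x)|$.

*Proof.* Assume $p(v)>0$. The first run reaches an extension $a$ of $v$ with probability $p(a)/p(v)$. Put $d_i=p(ai)-q(ai)$. If both runs are at $a$ and $q(a)>0$, they separate with probability
$$\frac{|d_1q(a0)-d_0q(a1)|}{p(a)q(a)}\le\frac{|d_0|+|d_1|}{p(a)}.$$
The right side equals 1 when $q(a)=0$. Now sum over $a$. ∎

## 4 Stable Generators from Few CDF Queries

### 4.1 Generation by Random Pruning

Fix an integer $b$ with $\log(n+1)\le b\le n$, and put
$$L=\lceil n/b\rceil,\qquad T=2^{18b},\qquad M=2^{22b}.$$
The *nodes* at depth $j\le L$ are the prefixes of length $\min(jb,n)$. For a shift $\theta\in[0,1)$, define
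$$s_p(v)=2^{-b\lfloor\theta+b^{-1}\log(1/p(v))\rfloor},$$
with $s_p(v)=0$ if $p(v)=0$. This quantity is 1 at the root and does not increase along a path. It satisfies
$$2^{-b}p(v)\le s_p(v)\le2^bp(v).\tag{4.1}$$

**Algorithm 1.** Repeat the following round, each time with a separate part of the seed.

1. Take independent uniform variables $\theta$ and $U_v$, one $U_v$ for each node.
2. Let $V_0$ contain the root. Let $V_{j+1}$ contain each child $v$ of each $u\in V_j$ for which $U_v<s_p(v)/s_p(u)$.
3. Stop at the first depth $\tau$ with $|V_\tau|>T$ or $\tau=L$.
4. Complete the surviving nodes by conditional bit sampling, and form the measure
$$\mu_p=\sum_{v\in V_\tau}\frac{p(v)}{s_p(v)}\,\delta_{Z_p(v)}.$$
5. Give each outcome $x$ weight $\mu_p(x)$, and give an extra symbol $\bot$ weight $M-\|\mu_p\|_1$. Using independent exponential variables $E_x,E_\bot$, select the symbol with the smallest ratio of its variable to its weight. Return it unless it is $\bot$.

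The early stop in step 3 bounds the mass of $\mu_p$ without biasing it. This is what makes the rejection in step 5 exact.

**Theorem 4.1.** *Algorithm 1 is exact and has sensitivity at most $2+O(n/b^2)$. Its query cost is at most $2^{44b}$, and it uses $2^{O(b)}$ expected operations.*

**Corollary 4.2.** *For $0<\varepsilon\le1$, there is an exact generator with sensitivity at most $2+\varepsilon$ that uses $2^{O(\sqrt{n/\varepsilon})}$ expected queries and operations.*

To obtain the corollary, take $b=\lceil C\sqrt{n/\varepsilon}\,\rceil$ for a large constant $C$. If $b>n$, use exponential clocks on all outcomes instead [9].

### 4.2 Rounding in High Dimensions

Kindler et al. [10] round points of $\mathbb R^n$ to nearby integer points so that $x$ and $y$ are separated with probability at most $2\pi\|x-y\|_2$. Their procedure takes exponential time. Theorem 4.1 nearly preserves the guarantee at subexponential cost.

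**Corollary 4.3.** *For $0<\varepsilon\le1$, there is a random map $R:\mathbb R^n\to\mathbb Z^n$ that commutes with integer translations and satisfies*
$$\|R(x)-x\|_\infty<1,\qquad\Pr[R(x)\ne R(y)]\le(2\pi+\varepsilon)\|x-y\|_2.$$
*Each value $R(x)$ is computed in $2^{O(\sqrt{n/\varepsilon})}$ expected operations.*

## 5 A Matching Lower Bound on CDF Queries

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Consider the distributions on $\{0,1\}^n$ whose probabilities are multiples of $2^{-Cn}$. Suppose that, on this class, a generator has query cost at most $Q$, where $Q\ge1$, has sensitivity at most $K$, and samples within total variation distance $1/200$ of its target. Then*
$$K\ge\frac{c\,n}{\log^2(nQ)}.$$

Every exact generator has sensitivity at least 1. Taking $b=\lfloor(\log Q)/44\rfloor$ in Theorem 4.1 therefore gives the main result.

**Theorem 5.2.** *For $(2n+2)^{44}\le Q\le2^n$, the infimum of the sensitivities of exact generators with query cost at most $Q$ is*
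$$\Theta\!\left(1+\frac{n}{\log^2Q}\right).$$
*For each fixed $K>2$, the query cost needed for sensitivity at most $K$ is $2^{\Theta(\sqrt n)}$.*

**Remark 5.3.** A CDF value is a sum of at most $n$ prefix probabilities. The same tradeoff thus holds for oracles that return prefix probabilities, such as black-box autoregressive models. The lower bound uses pairs of distributions that are exponentially close. It does not address guarantees with an additive slack, or generators that exploit the structure of a particular family.

## 6 Stable Generators with Nearly Optimal Entropy Cost

### 6.1 Entropy-Optimal Generators Are Unstable

**Proposition 6.1.** *Let $m\ge1$. Suppose $G$ is exact and entropy-optimal on all three-outcome distributions whose probabilities are multiples of $2^{-m}$. Then two of these distributions satisfy $d_{TV}(p,q)=2^{-m}$ and $\Pr[G(p)\ne G(q)]\ge1/2$.*

This applies to the generator of [1] and to every other implementation of Knuth–Yao trees.

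### 6.2 Stable Reuse of Randomness

To save random bits, we carry a single variable $U$ down the tree, keeping it uniform on $[0,p(a))$ at prefix $a$. Put $\alpha=p(a0)$ and $\beta=p(a1)$. A step to the right must map
$$I=[\alpha,\alpha+\beta)\quad\text{onto}\quad J=[0,\beta).$$
Inversion subtracts $\alpha$, so any change in $\alpha$ moves every point. We instead pair points whose difference is divisible by as large a power of two as possible.

Fix $m=\lceil4\log n\rceil$. For $\beta>0$ and a shift $\theta\in[0,1)$, put $g=2^{\lfloor\theta+\log\beta\rfloor-m}$. For each residue $\rho\in[0,g)$, consider the points of $\rho+g\mathbb Z$ in $I$ and in $J$, treating the intervals as disjoint copies. For $i=m+1,m,\dots,0$ in turn, match each unmatched point of $I$ to an unmatched point of $J$ that is congruent to it modulo $2^ig$, if one exists.

Appendix C shows that this rule is unambiguous and leaves at most one point unmatched for each $\rho$. Let $D$ be the set of residues that leave a point of $J$ unmatched.

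**Algorithm 2.** Take independent uniform variables $\theta,U\in[0,1)$, and start at the empty prefix. Repeat the following $n$ times, then return the resulting string.

1. If $U<\alpha$, append 0 and keep $U$.
2. Otherwise append 1 and update $U$ as follows.
   - If $U$ is matched, replace it by its partner in $J$.
   - If not, draw uniform residues in $[0,g)$ until one lies in $D$. Replace $U$ by the unmatched point of $J$ for that residue.

The residues are obtained by scaling a sequence of uniform variables reserved for the current depth.

**Theorem 6.2.** *Algorithm 2 is exact and makes $n$ CDF queries. It has sensitivity $O(n\log n)$ and entropy cost at most $H(p)+O(\log n)$.*

By Theorem 5.1, this sensitivity is within a factor $O(\log^3n)$ of the best possible with polynomially many queries, even when randomness is unlimited.

## 7 Related Work

**Entropy-Efficient Generation.** The CDF interface and the problem setting come from Saad and Lee [1], who build on Knuth and Yao [2]. Carrying a uniform variable between steps is standard in the interval algorithm [3] and in randomness recycling. Draper, Harris, and Saad [11] use recycling to obtain logarithmic entropy loss with real probabilities and small persistent space. These works concern the output law and its cost, rather than agreement between runs on different inputs. The matching in §6.2 addresses a special case of the memoryless assignment problem studied by Berger et al. [12].

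**Correlated Sampling.** Constant sensitivity goes back to Broder [5], Kleinberg and Tardos [6], and Holenstein [7]. Angel and Spinka [9] analyze exponential clocks, and Bavarian et al. [8] prove that the constant is optimal for large outcome spaces. Daliri, Musco, and Suresh [13] apply these couplings to individual tokens of language models. Bun et al. [14] connect efficient correlated sampling for circuits with cryptography. Theorem 5.1 is unconditional and concerns an oracle that supplies exact marginals. We know of no earlier generator with constant sensitivity and $2^{o(n)}$ queries for general CDFs.

**Pruning and Rounding.** Unbiased pruning of a weighted population is a standard Monte Carlo device; see, for example, Grassberger [15]. Rounding logarithmic weights to a randomly shifted grid appears in Ioffe's consistent weighted sampling [16]. Algorithm 1 combines these ideas across blocks of a tree. The use of a trigonometric product distribution in Corollary 4.3 follows Kindler et al. [10]. Hopkins et al. [17] relate the complexity of such rounding to replicable statistical estimation.

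## 8 Conclusion

Stability has a definite price under black-box CDF access. Polynomially many queries allow sensitivity $\Theta(n/\log^2n)$, while any fixed sensitivity above 2 takes $2^{\Theta(\sqrt n)}$ queries. Exact entropy optimality rules out stability, but logarithmically many extra bits restore it. We leave open whether one generator can attain both the tradeoff of Theorem 5.2 and entropy cost $H(p)+O(\log n)$.

## A Deferred Results in §4

Fix $p,q$ and put $\Delta=\|p-q\|_1$. We first analyze one round. Let $V(p)$ be the set of nodes, at all depths, that would survive if pruning continued to depth $L$. The probabilities along a path telescope, so
$$\Pr[v\in V(p)\mid\theta]=s_p(v).$$
Let $\nu_p$ give weight $p(x)/s_p(x)$ to each leaf $x\in V(p)$. Then $\mu_p=\nu_p$ whenever $|V(p)|\le T$. A node counts as its own ancestor and descendant. We repeatedly use $L+1\le n+1\le2^b$.

**Lemma A.1.** $\;\mathbb E\mu_p=\mathbb E\nu_p=p$, *and always* $\|\mu_p\|_1\le2^{2b}T$.

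*Proof.* Fix $\theta$ and an outcome $x$ with $p(x)>0$. Let $v_j$ be its ancestor at depth $j$. The sequence
$$Y_j=p(x)\,\mathbf 1[v_j\in V(p)]/s_p(v_j)$$
is a martingale with respect to the pruning variables through depth $j$, and $Y_0=p(x)$. We have $\nu_p(x)=Y_L$. Averaging $\mu_p(x)$ over the completion variables gives $Y_\tau$. Optional stopping proves the first claim.

For the second, $|V_\tau|\le2^b|V_{\tau-1}|\le2^bT$, and each weight is at most $2^b$ by (4.1). ∎

**Lemma A.2.** $\;\mathbb E\|\nu_p-\nu_q\|_1\le(1+3L/b)\Delta$.

*Proof.* If $p(v),q(v)>0$, the random shift gives $\Pr[s_p(v)\ne s_q(v)]\le|\log(p(v)/q(v))|/b$. Hence, for every node,
$$\min(p(v),q(v))\Pr[s_p(v)\ne s_q(v)]\le\frac{|p(v)-q(v)|}{b\ln2}.\tag{A.1}$$
If $s_p=s_q$ along the path to $x$, then $x$ survives in both runs or in neither. A union bound over its ancestors gives
$$\mathbb E\sum_x\min(\nu_p(x),\nu_q(x))\ge1-\frac\Delta2-\frac{L\Delta}{b\ln2}.$$
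Both measures have expected mass 1, and $|u-u'|=u+u'-2\min(u,u')$. The claim follows. ∎

To control the early stop, we need it to remain unlikely after conditioning on the path where a perturbation occurs.

**Lemma A.3.** *Conditional on $\theta$ and on the variables $U_u$ along any one path from the root,*
$$\Pr[\,|V(p)|>T\,]\le2^{11b}/T^2.$$

*Proof.* Fix $\theta$. For $p(u)>0$, let $N_u$ count the descendants of $u$ that survive when pruning starts at $u$. A descendant $v$ does so with probability $s_p(v)/s_p(u)\le2^{2b}p(v)/p(u)$. Thus
$$\mathbb EN_u\le(L+1)2^{2b}\le2^{3b}.$$
Group pairs of descendants by their lowest common ancestor. Below that ancestor their paths use independent variables, so $\mathbb EN_u^2\le(2^{3b})^3$.

For each $u$ on the conditioned path with $p(u)>0$, let $N'_u\le N_u$ count those descendants reached without using the next node of the path. These counts are independent of the conditioned variables, and $|V(p)|\le\sum_uN'_u$. The conditional second moment of $|V(p)|$ is therefore at most $(L+1)^22^{9b}\le2^{11b}$. Apply Markov's inequality. ∎

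**Lemma A.4.** $\;\mathbb E\|\mu_p-\mu_q\|_1\le(1+3L/b+34\cdot2^{-2b})\Delta$.

*Proof.* Let $\mathcal O$ be the event that $|V(p)|>T$ or $|V(q)|>T$. Lemma A.2 bounds the contribution outside $\mathcal O$.

Call $v$ *discordant* if $Z_p(v)\ne Z_q(v)$, or if $s_p$ and $s_q$ differ at an ancestor of $v$. By (A.1),
$$p(u)\Pr[s_p(u)\ne s_q(u)]\le3|p(u)-q(u)|.$$
Together with Proposition 3.4 and (4.1), this gives
$$\sum_v\Pr[v\in V(p),\ v\text{ discordant}]\le2^b(L+1)(3L+n)\Delta\le4\cdot2^{3b}\Delta.$$
The same bound holds for $V(q)$.

If neither set contains a discordant node, the two runs have the same survivors, stopping depth, and completions. With Lemma A.1, we obtain
$$\|\mu_p-\mu_q\|_1\le\sum_{v\in V(p)}\frac{|p(v)-q(v)|}{s_p(v)}+2^{2b+1}T\sum_{v\in V(p)\cup V(q)}\mathbf 1[v\text{ discordant}].$$
The right side has expectation at most $(L+1+16\cdot2^{5b}T)\Delta\le17\cdot2^{5b}T\Delta$.

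The contribution of each $v$ depends only on $\theta$, the pruning variables on its path, and the completion variables. Conditional on these, Lemma A.3 gives $\Pr[\mathcal O]\le2^{11b+1}/T^2$. The contribution from $\mathcal O$ is thus at most $34\cdot2^{16b}\Delta/T=34\cdot2^{-2b}\Delta$. ∎

**Proof of Theorem 4.1.** By Lemma A.1, a round returns $x$ with probability $p(x)/M$. The algorithm is therefore exact and takes $M$ rounds on average.

A round inspects at most $LT2^b$ children and completes at most $T2^b$ nodes. It makes at most $4\cdot2^{20b}$ queries and uses $2^{O(b)}$ operations. The cost bounds follow.

Next compare step 5 on two measures $\mu^-\le\mu$ of mass at most $2^{-2b}M$, and put $d=\|\mu-\mu^-\|_1$. First raise the outcome weights from $\mu^-$ to $\mu$, one at a time. Raising a weight can change the winner only to that outcome, so these steps change the winner with total probability at most $d/M$. Then lower the weight of $\bot$ by $d$. This changes the winner with probability
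$$\frac{\|\mu\|_1}{M}-\frac{\|\mu\|_1}{M+d}\le2^{-2b}\frac dM.$$
Apply this comparison twice, with $\mu^-=\min(\mu_p,\mu_q)$. The results of a round differ with probability at most $(1+2^{-2b})\,\mathbb E\|\mu_p-\mu_q\|_1/M$. Summing over the rounds reached by the run on $p$ gives
$$\Pr[G(p)\ne G(q)]\le(1+2^{-2b})(1+3L/b+34\cdot2^{-2b})\Delta.$$
Finally, $\Delta=2d_{TV}(p,q)$ and $L\le2n/b$. ∎

**Proof of Corollary 4.3.** Let $p_x$ be the product distribution on $z\in\{0,1\}^n$ with $\Pr[z_i=0]=\sin^2(\pi x_i)$. Its CDF takes polynomially many operations to evaluate. Sample $z$ using Corollary 4.2 with sensitivity $K\le2+\varepsilon/\pi$, and set
$$R(x)_i=\lfloor x_i+z_i/2\rfloor.$$
The translation, distance, and cost claims follow directly.

The Cauchy–Schwarz inequality gives
$$d_{TV}(p_x,p_y)^2\le1-\Big(\sum_z\sqrt{p_x(z)p_y(z)}\Big)^2\le1-\prod_i\cos^2\!\big(\pi(x_i-y_i)\big)\le\pi^2\|x-y\|_2^2.$$

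Suppose $\|x-y\|_\infty<1/2$ and both runs choose the same $z$. Coordinate $i$ can differ only if a point $t$ with $t+z_i/2\in\mathbb Z$ lies between $x_i$ and $y_i$. At most one value of $z_i$ has this property. The probability of that value vanishes at $t$, so at $x_i$ it is at most $\pi^2(x_i-y_i)^2$. Hence
$$\Pr[R(x)\ne R(y)]\le K\pi\|x-y\|_2+\pi^2\|x-y\|_2^2.$$
For arbitrary $x,y$, divide the segment between them into equal pieces and apply a union bound. The quadratic term vanishes as the pieces shrink. ∎

## B Deferred Results in §5

**Proof of Theorem 5.1.** We may assume $K\le n$. Let $B$ be the least power of two that is at least $750nQ$, and put
$$L=\left\lfloor\frac{n-1}{2\log B+1}\right\rfloor.$$
Comparing two point masses gives $K\ge0.99$, which settles the case $L=0$. For $L\ge1$, we prove $K\ge L/(8000\ln B)$.

Let $k=C_0n$ for a large integer constant $C_0$, and define
$$h=2^{-4k},\qquad\Lambda=2^{2k},\qquad d=\frac{3\ln B}{\Lambda},\qquad t_i=-\ln B+id\quad(0\le i\le\Lambda).$$
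All probabilities below are multiples of $h$. We write $\mathrm{err}$ for any quantity bounded by $2^{O(n)-k}$, where the implied constant does not depend on $C_0$.

**The hard distributions.** Build a tree of depth $L$ whose root is the prefix 0. Each internal node has $B^2$ children called *cells*, indexed by a row $r$ and a column $c$, and one further child called the *filler*. A cell appends 0 followed by the binary encodings of $r$ and $c$. The filler appends 1 followed by $2\log B$ zeros. Pad the leaves with zeros to length $n$.

The outcome $1^n$ receives all mass not assigned to leaves. Thus any nonnegative vector on the leaves with sum at most 1 specifies a distribution.

Each internal node independently draws the following independent data:

- a uniformly random ranking $\sigma$ of its rows by $1,\dots,B$;
- for each row $r$, a uniformly random ranking $\pi_r$ of its columns;
- a time $t$, equal to $-\infty$ with probability $1/2$, and otherwise uniform on $\{t_0,\dots,t_{\Lambda-1}\}$.

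Put $a(1,z)=1$, and $a(j,z)=\min(1,(z/j)^2)$ for $j\ge2$. The weight of a cell is
$$w(r,c)=a(\sigma(r),Be^{-t})\;a(\pi_r(c),e^t),$$
interpreted as a limit at $t=\pm\infty$. Since $\sum_{j\le B}a(j,z)\le\min(B,1+2z)$, the weights sum to at most $9B$.

Give the root mass $1/2$. A node of mass $z$ gives each cell mass $zw(r,c)/(18B)$, rounded down to a multiple of $h$, and gives the rest to its filler. Call the resulting random distribution $p$. Let $p^{v,t}$ be the distribution obtained by setting the time of node $v$ to $t$.

At node $v$, put $f(r)=\pi_r^{-1}(1)$ and $r^*=\sigma^{-1}(1)$. Its *special cell* is $y_v=(r^*,f(r^*))$. We use three properties.

**(P1)** At $t=-\infty$, the weights are the indicator of the graph of $f$. At $t=+\infty$, they are the indicator of row $r^*$. The special cell has weight 1 at all times.

**(P2)** At any fixed finite time, at least $B/4$ cells have weight 1. Conditional on all weights in the tree, $y_v$ is uniform among them. Indeed, these are the cells with $\sigma(r)\le\max(1,Be^{-t})$ and $\pi_r(c)\le\max(1,e^t)$. Permuting ranks within these ranges leaves the weights unchanged.

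**(P3)** Advancing the time of $v$ by $d$ changes only leaves below $v$ that are not below $y_v$. For each such leaf,
$$|p^{v,t+d}(x)-p^{v,t}(x)|\le3d\,p^{v,t}(x)+2^{O(n)}h.$$
To see this, first ignore rounding. The logarithm of each cell's share changes at rate at most 2. The same holds for the filler, whose share is at least $1/2$. Rounding changes the whole distribution by at most $2^{n+1}h$ in $\ell_1$ distance.

Let $E_{v,t}$ be the event that $G(p^{v,t})$ lies below $y_v$. Probabilities now include the choice of all node data. Fix a depth $j<L$, and let sums over $v$ range over the nodes at that depth.

**Step 1: The special cell is often selected.** The distribution $p^{v,-\infty}$ is independent of $r^*$. Under $p$, the expected total mass in cells of depth-$j$ nodes with time $-\infty$ is $1/72$, up to $\mathrm{err}$. Each node has that time with probability $1/2$. The sampling guarantee therefore gives
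$$\sum_v\Pr[E_{v,-\infty}]\ge\frac2B\left(\frac1{72}-\frac1{200}-\mathrm{err}\right)\ge\frac1{60B}.$$

**Step 2: The two ends use different seeds.** Fix the seed and the data of every node other than $v$. The distribution $p^{v,+\infty}$ then depends only on $r^*$. Define $g(r)=c$ if its output when $r^*=r$ lies below cell $(r,c)$. If there is no such $c$, leave $g(r)$ undefined.

Now run $G$ on $p^{v,-\infty}$. Say that it *touches* a row if a query point or its output lies in that row. All rows have the same mass, regardless of $f$. A CDF query outside row $r$ therefore reveals nothing about $f(r)$. Each newly touched row satisfies $f(r)=g(r)$ with conditional probability at most $1/B$.

Both $E_{v,-\infty}$ and $E_{v,+\infty}$ can occur only if the output row satisfies $f(r)=g(r)$ and equals the independent uniform row $r^*$. Hence
$$\Pr[E_{v,-\infty}\cap E_{v,+\infty}]\le B^{-2}\,\mathbb E[\text{rows of }v\text{ touched on }p^{v,-\infty}].$$
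Rows belonging to different depth-$j$ nodes are disjoint, and each node has time $-\infty$ with probability $1/2$. The query bound on $p$ gives
$$\sum_v\Pr[E_{v,-\infty}\cap E_{v,+\infty}]\le\frac{2(Q+1)}{B^2}.$$

Replacing $-\infty$ by $t_0$, or $+\infty$ by $t_\Lambda$, adds total cell weight at most $1/B$. This changes the distribution by at most $p(v)/B^2+\mathrm{err}$ in total variation. Since $\sum_vp(v)=1/2$ and $K\le n$,
$$\sum_v\Pr[E_{v,t_0}\mathbin\triangle E_{v,t_\Lambda}]\ge\frac1{60B}-\frac{2Q+2+n}{B^2}-\mathrm{err}\ge\frac1{100B}-\mathrm{err}.\tag{B.1}$$

**Step 3: All depths share one sensitivity budget.** For a vector $q$ of leaf masses, a leaf $x$, and a node $y$, define
$$\psi(q,x,y)=\frac1h\Pr_{\text{seed}}\big[\text{exactly one of }G(q),\,G(q+he_x)\text{ lies below }y\big].$$
Here $e_x$ is the unit vector at $x$. The two distributions are at distance $h$, so $\psi\le K$.

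To compare nearby base points, we average over a small perturbation. Let $\zeta$ have independent coordinates uniform on $\{0,h,\dots,2^{-k}-h\}$, and put
$$\bar\psi(q,x,y)=\mathbb E_\zeta\,\psi(q+\zeta,x,y).$$
All vectors to which we apply $G$ have leaf mass below 1 when $C_0$ is large.

Let $\Psi_j(q,x)$ be the sum of $\bar\psi(q,x,y)$ over the children $y$ of the depth-$j$ ancestor of $x$ that do not contain $x$. As $j$ varies, all these children have disjoint subtrees. A change of output affects at most two of them, so
$$\sum_{j<L}\Psi_j(q,x)\le2K.\tag{B.2}$$

**Step 4: Each depth uses part of the budget.** Put $q=p^{v,t_i}$ and $q'=p^{v,t_{i+1}}$. Move from $q+\zeta$ to $q'+\zeta$ along a shortest sequence of single-coordinate changes of size $h$. By (P3), these changes have total size at most $2^{O(n)-2k}$.

Shifting $\zeta$ by a grid vector $u$ changes its law by at most $2^k\|u\|_1$ in total variation. The average of $\psi$ at each intermediate base point thus differs from its average at $q$ by at most $\mathrm{err}$. By a union bound, the probability that exactly one of $G(q+\zeta)$ and $G(q'+\zeta)$ lies below $y_v$ is at most
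$$3d\sum_{\substack{x\text{ below }v\\x\text{ not below }y_v}}q(x)\,\bar\psi(q,x,y_v)+2^{O(n)-3k}.$$

Average over $y_v$ using (P2), and sum over the $\Lambda$ time steps. Removing $\zeta$ at the two endpoints costs at most $2K2^{n-k}$ for each $v$. We obtain
$$\sum_v\Pr[E_{v,t_0}\mathbin\triangle E_{v,t_\Lambda}]\le\frac{12d}{B}\sum_v\sum_{i<\Lambda}\mathbb E\sum_{x\text{ below }v}p^{v,t_i}(x)\,\Psi_j(p^{v,t_i},x)+\mathrm{err}.$$
In the distribution $p$, node $v$ has each time $t_i$, $i<\Lambda$, with probability $1/(2\Lambda)$. Since $d\Lambda=3\ln B$, the right side is at most
$$\frac{72\ln B}{B}\;\mathbb E\sum_xp(x)\Psi_j(p,x)+\mathrm{err}.$$

Combine this with (B.1), sum over $j$, and apply (B.2). The leaves have total mass $1/2$, so
$$\frac{L}{100B}\le\frac{72K\ln B}{B}+\mathrm{err}.$$
Because $B\le2^n$, a sufficiently large $C_0$ makes the last term at most $L/(1000B)$. Thus $K\ge L/(8000\ln B)$, which proves the theorem with $C=4C_0$. ∎

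## C Deferred Results in §6

**Proof of Proposition 6.1.** For $i\in\{1,2,3\}$, consider the grid points on the segment $p_i=1/2$. By Theorem 3.3, outcome $i$ has exactly one leaf, at depth 1. The event that $G$ returns $i$ therefore says that one particular seed bit has one particular value. Two distinct events of this form have symmetric difference of probability at least $1/2$.

If the conclusion fails, this event is a fixed event $E_i$ throughout the segment. Segments $i$ and $j$ meet where $p_i=p_j=1/2$, so $E_i$ and $E_j$ are complementary. Three events cannot be pairwise complementary. ∎

**Proof of Theorem 6.2.** Each step needs one new CDF value, at the midpoint of the current range of outcomes.

*The matching.* The definition of $g$ gives $\beta/2<2^mg<2\beta$. At the first stage, each class modulo $2^{m+1}g$ therefore contains at most one point of each interval.

Since $I$ and $J$ have equal length, their numbers of points in any congruence class differ by at most one. By induction, each processed class has at most one unmatched point. Indeed, a class at the next stage is the union of two processed classes. If both have an unmatched point, those points must come from opposite intervals, and they are matched.

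*Exactness.* Let $S$ be the set of residues that leave a point of $I$ unmatched. Integrating the difference of the point counts over $\rho$ gives $|S|=|D|$, where $|\cdot|$ denotes length. The matching preserves Lebesgue measure. Resampling spreads the unmatched mass of $I$ uniformly over the unmatched part of $J$.

By induction, for every fixed $\theta$, the algorithm reaches prefix $a$ with probability $p(a)$, and $U$ is then uniform on $[0,p(a))$. This proves exactness and shows that the output $X$ is independent of $\theta$.

*Sensitivity.* Consider the first step at which the states $(a,U)$ of two runs differ. Given $\theta$, the density with which they reach any common state is at most 1. Use primes for the run on $q$, and put
$$\delta=|\alpha-\alpha'|+|\beta-\beta'|.$$
We bound the probability of first separating at prefix $a$.

Choosing different children contributes at most $\delta$. If both runs choose child 1, their values of $g$ differ for at most a fraction $|\log(\beta/\beta')|$ of the shifts. This contributes at most $\min(\beta,\beta')|\log(\beta/\beta')|\le2\delta$.

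Suppose now that $g=g'$. The set $\Gamma=(I\mathbin\triangle I')\cup(J\mathbin\triangle J')$ has length at most $2\delta$. Call a congruence class *dirty* if it meets $\Gamma$. The two matchings behave identically within every class that is not dirty.

Follow the classes containing $U$ until it is matched in the first run, or until the last stage. If one is dirty, charge $U$ to the first such class. A class is charged at most once, since at most one point of $I$ is unmatched when that class is processed. Each point of $\Gamma$ lies in $m+2$ classes. Integrating over residues, the charged points have total length at most $2(m+2)\delta$.

An uncharged point either has the same partner in both runs or is unmatched in both. The latter case has probability at most $|S|$. If $|S|>0$, the first run then draws $g/|S|$ residues on average. Each belongs to a dirty class modulo $g$ with probability at most $2\delta/g$. If none does, both runs select the same point. Resampling therefore contributes at most $2\delta$.

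The total at $a$ is at most $(2m+9)\delta$. At each depth, the values of $\delta$ sum to at most $\|p-q\|_1$. The sensitivity is thus at most $2n(2m+9)$.

*Entropy cost.* The algorithm compares $\theta$ with at most $n$ thresholds determined by $X$. Since $\theta$ is independent of $X$, more than $t$ of its digits are needed with probability at most $n2^{-t}$. This costs $O(\log n)$ expected bits.

Let $P$ be the largest binary position of $U$ needed to choose a child or find a partner. At prefix $a$, the comparison with $\alpha$ needs more than $t$ digits with conditional probability at most $2^{-t}/p(a)$.

Conditional on moving to $a1$, the variable $U$ is uniform on $I$. The matching step is determined by $\lfloor U/g\rfloor$ and by the position of $U$ relative to $\{\alpha,\beta,\alpha+\beta\}+g\mathbb Z$. At most $2^{m+3}$ of these points lie within distance $g$ of $I$. More than $t$ digits are therefore needed with conditional probability at most $2^{m+3-t}/\beta$. This bound exceeds 1 when $2^{-t}>g$, so it covers that case too.

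Every prefix of $X$ has probability at least $p(X)$. A union bound over the steps gives, for $u\ge0$,
$$\Pr[P>\log(1/p(X))+u]\le n2^{m+5-u}.$$
Hence $\mathbb EP\le H(p)+O(\log n)$. Also $\mathbb EP^2=O(n^2)$, because $\Pr[\log(1/p(X))>n+u]\le2^{-u}$.

A match adds a multiple of $g$ to $U$. As $g$ is a power of two, this changes only digits that have already been read. Without resampling, the total number of digits read for $U$ is therefore $P$.

At each depth, both the probability of resampling and the expected number of residues drawn are at most $\sum_ag\le2^{1-m}$. Testing a residue for membership in $D$ takes at most three comparisons and $O(1)$ expected bits. After each resampling, at most $P$ further digits of the accepted residue are read. By the Cauchy–Schwarz inequality, the total expected cost of resampling is at most
$$O(n2^{-m})+n\sqrt{2^{1-m}\,\mathbb EP^2}=O(1).$$
The entropy cost is therefore at most $H(p)+O(\log n)$. ∎
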